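# Convergence of limiting ε-subgradients in constrained best approximation and a characterization of L-embedded Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best approximation to a point $x$ of a Hilbert space from a non-empty intersection $C\cap D$ of closed convex sets is a limit of best approximations to points $x-l_n$ from $C$, where the $l_n$ are ε-normals to $D$. In this paper, we determine when the $l_n$ themselves can be made to converge, for all $x$ and all strictly feasible translates of $D$. Convergence is taken in the Banach space $E$ normed by the support function of a bounded symmetric convex set $B$. The criterion is a stability property of the feasible set.

For intersections of balls, the method gives a theorem of James type. A real Banach space is L-embedded if and only if any three translates of its dual unit ball with a common interior point have the strong conical hull intersection property (CHIP), the normals being taken in the space itself. It follows that the Bochner space $L^1(\mu;E)$ is L-embedded for every measure $\mu$ and every L-embedded space $E$.

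When $C=B$ and $E$ is L-embedded, we identify the admissible sets $D$. For the bound $|f|\le 1$ in $L^2$ of a finite measure, they are those whose ε-normal sets in $L^1$ contain the almost everywhere limits of their norm-bounded sequences.

*MSC:* 41A65; 41A29; 46B20; 46E40; 90C46

*Keywords:* Constrained best approximation; Strong CHIP; ε-subgradients; L-embedded spaces; James' theorem; Bochner spaces

## 1. Introduction

A limiting dual condition characterizes a best approximation without any constraint qualification, but it does so by a sequence which need not have a limit. In this paper, we find out when the limit exists. The answer leads to a characterization of a classical family of Banach spaces.

Let $C$ be a closed convex subset of a Hilbert space $X$, and let
$$K:=C\cap D,\qquad D:=\{x\in X:-g(x)\in S\},$$
where $S$ is a closed convex cone and $g$ is continuous and $S$-convex. The strong CHIP is equivalent to the perturbation property $P_K(x)=P_C(x-l)$, with $l\in X$ normal to $D$ at $P_K(x)$ (see [6,11]). In its absence, Jeyakumar and Mohebi [11] characterized $P_K(x)$ by nets of ε-subgradients. These nets may be unbounded in $X$ and yet converge in a larger space. For instance, if $C=\{f\in L^2[0,1]:|f|\le1\}$, then $P_C$ is a truncation and $P_C(x-l)$ makes sense for every $l\in L^1$. In general, a bounded symmetric convex set $B$ determines such a space $E$, with dual unit ball $B$.

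First, we ask when the perturbations can be chosen to converge in $E$, for every $x$ and every strictly feasible translate of $D$. We show that this happens exactly when the feasible set is stable under limits taken along convex sets of translations (Theorem 3.1). The requirement on all translates is used throughout, and no criterion is claimed for a single pair of sets.

Second, we ask which sets $B$ have this property when they are intersected with their own translates. Recall that $E$ is *L-embedded* if $E^{**}=E\oplus_1E_s$ for some subspace $E_s$. Reflexive spaces, $L^1$-spaces, $L^1/H^1_0$ and preduals of von Neumann algebras are examples [8, Chapter IV]. We prove that an arbitrary real Banach space $E$ is L-embedded if and only if
$$\inf\Big\{\sum_{i=1}^3\big(\|l_i\|+\langle l_i,u_i\rangle\big):\ l_i\in E,\ l_1+l_2+l_3=y\Big\}$$
is attained for all $y\in E$ and all $u_1,u_2,u_3$ in the open unit ball of $E^*$ (Theorem 4.1). This is the strong CHIP for three balls, and two balls do not suffice.

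Like James' characterization of reflexivity [10], the theorem replaces a condition on the bidual by an attainment condition. Attainment can be checked pointwise under an integral. We deduce that $L^1(\mu;E)$ is L-embedded whenever $E$ is (Theorem 4.2). This is known for particular classes, such as reflexive spaces and preduals of von Neumann algebras. We know of no earlier proof in general.

Third, we take $C=B$ with $E$ L-embedded, and ask which constraints $D$ are admissible. The condition is that the support function of $D$ be additive with respect to the decomposition of $E^{**}$ (Theorem 5.1). For linear constraints, the constraint functionals must span an L-embedded subspace.

The removal of singular parts of multipliers under suitable sufficient conditions is a classical technique; see Rockafellar [19], Bewley [2] and Rockafellar and Wets [20]. Existence theorems based on closedness in measure or on L-embeddedness go back to [3,7,15]. Our contribution lies in the converse implications. They rest on a local form of James' theorem due to Moors and White [17], or, for separable spaces and bounded constraints, on Simons' inequality [21]. James' theorem was used in a related way for risk measures in [12]. The difference between two and three balls recalls the intersection properties of Alfsen and Effros [1] and Lima [16], although those concern non-emptiness of intersections rather than their normal cones.

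Section 2 contains notation and a lemma on convex functions on a dual space. The three questions are then treated in Sections 3, 4 and 5.

## 2. Preliminaries

All spaces are real. Let $E$ be a Banach space, regarded as a subspace of $E^{**}$, and let $B$ be the closed unit ball of $E^*$. For a non-empty convex set $W\subset E^*$, $w\in W$ and $z\in E^{**}$, put
$$\sigma_W(z):=\sup_{v\in W}\langle z,v\rangle,\qquad N_W(w):=\{z\in E^{**}:\sigma_W(z)=\langle z,w\rangle\}.$$
Subdifferentials of convex functions on $E^*$ are likewise subsets of $E^{**}$.

**Definition 2.1.** Convex sets $W_1,\dots,W_k\subset E^*$ with intersection $W$ have the *strong CHIP relative to $E$* if
$$N_W(w)\cap E=\sum_{i=1}^k\big(N_{W_i}(w)\cap E\big)\qquad(w\in W).$$

**Definition 2.2.** The space $E$ is *semi-L-embedded* if for each $z\in E^{**}$ there is $\pi z\in E$ such that
$$\|z-e\|=\|z-\pi z\|+\|\pi z-e\|\qquad(e\in E).\tag{2.1}$$
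It is *L-embedded* if, in addition, $\pi$ is linear, so that $E^{**}=E\oplus_1\ker\pi$.

By (2.1), $\pi z$ is the unique nearest point to $z$ in $E$. Hence $\pi(tz+e)=t\pi z+e$ for $t\in\mathbb R$ and $e\in E$.

For $z\in E^{**}$, define
$$\check z(f):=\sup_{e\in E}\big(\langle e,f\rangle-\|e-z\|\big)\qquad(f\in B).$$
This is the biconjugate of $z|_B$ for the duality between $E^*$ and $E$. It is therefore convex, and it is the weak\* lower semicontinuous hull of $z|_B$. Consequently,
$$\|e-z\|=\sup_{f\in B}\big(\langle e,f\rangle-\check z(f)\big)\qquad(e\in E),\tag{2.2}$$
$$\check z(f)<c\ \Longrightarrow\ f\in w^*\text{-cl}\,\{v\in B:\langle z,v\rangle<c\}.\tag{2.3}$$
We also use the Banach–Dieudonné theorem: a linear functional on $E^*$ which is weak\* continuous on $B$ belongs to $E$.

The following extension of James' theorem is due to Moors and White [17].

**Lemma 2.1.** *Let $O\subset E^*$ be non-empty, norm open and convex, and let $\varphi:O\to\mathbb R$ be convex and norm continuous. If $\partial\varphi(u)\cap E\ne\emptyset$ for all $u\in O$, then $\partial\varphi(u)\subset E$ for all $u\in O$.*

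We need a version which compares values of $\varphi$ at distant points. Call $Q$ an *inner subset* of $O$ if it is non-empty, bounded and convex, and $Q+\delta B\subset O$ for some $\delta>0$. The main step below follows the idea of the mean value inequality of Clarke and Ledyaev [5].

**Lemma 2.2.** *Let $O\subset E^*$ be non-empty, norm open and convex, and let $\varphi:O\to\mathbb R$ be convex and norm continuous. The following are equivalent:*

1. *$\partial\varphi(u)\cap E\neq\emptyset$ for all $u\in O$;*
2. *$\partial\varphi(u)\subset E$ for all $u\in O$;*
3. *$\inf_Q\varphi\le\varphi(u)$ for every inner subset $Q$ of $O$ and every $u\in O\cap w^*\text{-cl}\,Q$.*

**Proof.** The subdifferentials are non-empty, so (1) and (2) are equivalent by Lemma 2.1.

(2) ⇒ (3). We may assume that $Q$ is norm closed. Suppose that $2r:=\inf_Q\varphi-\varphi(u)>0$. The set
$$Z:=\{(t,(1-t)u+tq):0\le t\le1,\ q\in Q\}\subset\mathbb R\times O$$
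is convex, bounded and closed in $\mathbb R\times E^*$. The function $H(t,w):=\varphi(w)-rt$ is continuous and bounded below on $Z$. Choose $\eta>0$ with $\eta(1+\|q-u\|)\le r/2$ for all $q\in Q$.

By Ekeland's principle, there is $(t,w)\in Z$ with $H(t,w)\le H(0,u)=\varphi(u)$ which minimizes
$$(t',w')\mapsto H(t',w')+\eta\big(|t'-t|+\|w'-w\|\big)$$
over $Z$. Since $H(1,q)\ge\varphi(u)+r$ for $q\in Q$, we have $t<1$. The sum rule gives $l\in\partial\varphi(w)$ such that
$$\langle l,w'-w\rangle-r(t'-t)+\eta\big(|t'-t|+\|w'-w\|\big)\ge0\qquad((t',w')\in Z).$$
For $q\in Q$, the point $(1,w+(1-t)(q-u))$ lies in $Z$, because $Q$ is convex. Substituting it and dividing by $1-t$, we obtain
$$\langle l,q-u\rangle\ge r/2\qquad(q\in Q).$$
By (2), $l\in E$. This contradicts $u\in w^*\text{-cl}\,Q$.

(3) ⇒ (2). Suppose that $z\in\partial\varphi(u)\setminus E$. Then $z|_B$ is not weak\* continuous at $0$. By symmetry, there is $c>0$ such that $0$ lies in the weak\* closure of $A:=\{v\in B:\langle z,v\rangle\ge c\}$. For small $\delta>0$, the set $Q:=u+\delta A$ is an inner subset of $O$ with $u\in w^*\text{-cl}\,Q$. But $\varphi\ge\varphi(u)+\delta c$ on $Q$, contrary to (3). □

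**Remark 2.1.** Suppose that $\varphi$ is bounded and that $u$ is the weak\* limit of a sequence $u_n\in Q$. Then (1) gives the inequality in (3) without Lemma 2.1. Let $\Sigma$ be the set of affine functions with slope in $E$ which support $\varphi$ at a point of the norm closure of $Q$. Their slopes are bounded, so the functions $\alpha\mapsto\alpha(u_n)$ are uniformly bounded on $\Sigma$. By (1), their infinite convex combination with coefficients $t_n$ attains its supremum, which is $\varphi(\sum t_nu_n)$. These are the hypotheses of Simons' inequality [21], which yields
$$\inf_{\operatorname{conv}\{u_n\}}\varphi\le\sup_{\alpha\in\Sigma}\limsup_n\alpha(u_n)\le\varphi(u).$$
This case suffices for Section 5, and for Theorem 4.1 when $E$ is separable.

## 3. Convergence of asymptotic perturbations

Let $X$ be a Hilbert space, and let $B\subset X$ be closed, bounded, convex and symmetric, with dense linear span $F$. Let $E$ be the completion of $X$ for the norm
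$$\|l\|_E:=\sup_{f\in B}\langle l,f\rangle.$$
A linear functional on $X$ dominated by this norm is represented by an element of $B$. Thus $E^*=F$, with unit ball $B$, and $F\subset X\subset E$. On bounded subsets of $F$, the weak\* topology is the weak topology of $X$. In particular, the weak\* closure of a bounded convex set $Q\subset F$ is its norm closure in $X$, denoted by $\operatorname{cl}Q$. Interiors are taken in $F$.

For $X=L^2(\mu)$ with $\mu$ finite and $B=\{f:|f|\le1\}$, we get $E=L^1(\mu)$. Every separable Banach space $E$ arises in this way: take an injective operator $T:X\to E$ with dense range, and let $B$ be the image of the dual unit ball under $T^*$.

Let $C,D\subset X$ be non-empty closed convex sets. Any such $D$ has the form considered in the introduction, with $g=d(\cdot,D)$ and $S=\mathbb R_+$. Put
$$K(u):=C\cap(D-u),\qquad U:=F\cap(D-C),\qquad D_F:=D\cap F.$$
We assume that $\operatorname{int}U\neq\emptyset$, and call its elements *strictly feasible*. When $C=B$, we have $\operatorname{int}U=D_F-\operatorname{int}B$, so strict feasibility of $u\in F$ means that $D-u$ meets $\operatorname{int}B$.

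Fix $x\in X$ and $u\in U$, and let $x_0:=P_{K(u)}(x)$ be the best approximation to $x$ from $K(u)$. For $l\in X$, write $f=P_C(x-l)$ and $y=x-l-f$, and define
$$\gamma(l):=\tfrac12\|f-x_0\|_X^2+\big[\sigma_C(y)-\langle y,x_0\rangle\big]+\big[\sigma_{D-u}(l)-\langle l,x_0\rangle\big].$$
All three terms are non-negative.

**Definition 3.1.** An *asymptotic perturbation* for $(x,u)$ is a sequence $(l_n)$ in $X$ with $\gamma(l_n)\to0$.

This means that $l_n$ and the associated $y_n$ are $\varepsilon_n$-normals at $x_0$ to $D-u$ and $C$, with $\varepsilon_n\to0$, and that
$$P_C(x-l_n)\to x_0,\qquad l_n+y_n\to x-x_0 .$$
These are the limiting conditions of [11, Theorem 4.1], written with ε-normals to $D$ in place of ε-subgradients of the functions $\lambda g$.

To study them, put
$$j_x(f):=\tfrac12\|f\|_X^2-\langle x,f\rangle,\qquad\varphi_x(v):=\inf_{f\in K(v)}j_x(f).$$
The function $\varphi_x$ is proper and convex on $X$. It is lower semicontinuous because the sublevel sets of $j_x$ are weakly compact. Its restriction to the Banach space $F$ is therefore continuous on $\operatorname{int}U$. We write $\partial\varphi_x(u)\subset E^{**}$ for the subdifferential of this restriction.

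**Lemma 3.1.** *Let $x\in X$ and $u\in\operatorname{int}U$. Asymptotic perturbations exist. Each is bounded in $E$, and its weak\* cluster points in $E^{**}$ belong to $\partial\varphi_x(u)$. Every $l\in\partial\varphi_x(u)\cap E$ is the limit in $E$ of an asymptotic perturbation.*

**Proof.** With $f$ and $y$ as above, the conjugate of $\varphi_x$ on $X$ is
$$\varphi_x^*(l)=\sup_{c\in C,\,d\in D}\big(\langle l,d-c\rangle-j_x(c)\big)=\sigma_D(l)+\sigma_C(y)+\tfrac12\|f\|_X^2.$$
Since $x=f+y+l$ and $\varphi_x(u)=j_x(x_0)$, it follows that
$$\gamma(l)=\varphi_x(u)+\varphi_x^*(l)-\langle l,u\rangle.\tag{3.1}$$
Thus, for $\varepsilon>0$, the set $G_\varepsilon:=\{l\in X:\gamma(l)\le\varepsilon\}$ is the ε-subdifferential of $\varphi_x$ at $u$ in $X$. It is non-empty and convex, and its support function is
$$\sup_{l\in G_\varepsilon}\langle l,v\rangle=\inf_{t>0}\frac{\varphi_x(u+tv)-\varphi_x(u)+\varepsilon}{t}\tag{3.2}$$
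(see [23, Section 2.4]). In particular, asymptotic perturbations exist. They satisfy
$$\langle l_n,v\rangle\le\varphi_x(u+v)-\varphi_x(u)+\gamma(l_n)\qquad(v\in F).$$
As $\varphi_x$ is bounded on $u+\delta B$ for some $\delta>0$, this gives both the boundedness and the assertion on cluster points.

If $l\in\partial\varphi_x(u)\cap E$, then the right side of (3.2) is at least $\langle l,v\rangle$ for every $v\in F=E^*$. By separation, $l$ lies in the closure in $E$ of every $G_\varepsilon$. □

Suppose for a moment that $C$ is a bounded subset of $F$. Then $j_x|_C$ and $\varphi_x$ make sense for all $x\in E$. For $e\in E$, let $P_C(e)$ be the unique minimizer of $j_e$ on $C$, that is, the point $f\in C$ with $e-f\in N_C(f)$. This is the continuous extension of the metric projection, because
$$\|P_Ce-P_Ce'\|_X^2\le\langle e-e',P_Ce-P_Ce'\rangle\le\operatorname{diam}_F(C)\,\|e-e'\|_E.$$

**Lemma 3.2.** *Let $C$ be a bounded subset of $F$. Let $x\in E$ and $u\in U$, and let $x_0$ minimize $j_x$ on $K(u)$. Then*
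$$z\in\partial\varphi_x(u)\iff z\in N_{D_F}(x_0+u)\ \text{ and }\ x-x_0-z\in N_C(x_0).$$

**Proof.** The left side says that $(x_0,x_0+u)$ minimizes $j_x(f)-\langle z,d-f\rangle$ over $(f,d)\in C\times D_F$. The two variables separate, and the right side lists the two optimality conditions. □

**Definition 3.2.** The pair $\{C,D\}$ is *convexly stable* if
$$K(u)\subset\operatorname{cl}\bigcup_{q\in Q}K(q)$$
for every inner subset $Q$ of $\operatorname{int}U$ and every $u\in\operatorname{int}U\cap\operatorname{cl}Q$.

**Theorem 3.1.** *The following are equivalent:*

1. *for all $x\in X$ and $u\in\operatorname{int}U$, some asymptotic perturbation converges in $E$;*
2. *for all $x\in X$ and $u\in\operatorname{int}U$, every asymptotic perturbation is relatively weakly compact in $E$;*
3. *$\{C,D\}$ is convexly stable.*

*If $C$ is a bounded subset of $F$, they are also equivalent to each of the following:*

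4. *$\{C,D_F-u\}$ has the strong CHIP relative to $E$ for all $u\in\operatorname{int}U$;*
5. *for all $x\in X$ and $u\in\operatorname{int}U$, the point $x_0=P_{K(u)}(x)$ satisfies $x_0=P_C(x-l)$ for some $l\in E\cap N_{D_F}(x_0+u)$.*

**Proof.** (1) ⇒ (3). Let $Q$ and $u$ be as in Definition 3.2, and let $x\in K(u)$. By Lemmas 3.1 and 2.2, $\inf_Q\varphi_x\le\varphi_x(u)$. Since $2\varphi_x(v)=d(x,K(v))^2-\|x\|_X^2$, this says that $\inf_{q\in Q}d(x,K(q))=0$.

(3) ⇒ (2). As $j_x$ is continuous, convex stability shows that $\varphi_x$ satisfies Lemma 2.2(3). Hence $\partial\varphi_x(u)\subset E$. By Lemma 3.1, an asymptotic perturbation is bounded and has all its weak\* cluster points in $E$. It is therefore relatively weakly compact.

(2) ⇒ (1). A weak cluster point belongs to $\partial\varphi_x(u)\cap E$, and the last part of Lemma 3.1 applies.

Now let $C$ be a bounded subset of $F$. Lemmas 3.1 and 3.2 give (1) ⇔ (5). Decomposing $x-x_0\in N_{K(u)}(x_0)$ gives (4) ⇒ (5).

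(3) ⇒ (4). Let $x_0\in K(u)$ and $y\in N_{K(u)}(x_0)\cap E$, and put $x:=x_0+y\in E$. Then $x_0$ minimizes $j_x$ on $K(u)$. The convex function $\varphi_x$ is bounded on $U$, and so is continuous on $\operatorname{int}U$. Also, $j_x$ is continuous on $C$ for the norm of $X$. As before, we get $\emptyset\ne\partial\varphi_x(u)\subset E$, and Lemma 3.2 gives the required decomposition of $y$. The reverse inclusion in Definition 2.1 always holds. □

The next example shows how the conditions can fail.

**Example 3.1.** Let $X=L^2[0,1]$ and $C=B=\{f:|f|\le1\}$, and let $D$ consist of the constant functions. For $u(t)=-t/2$, we have
$$K(u)=\{c+t/2:-1\le c\le1/2\}.$$
The best approximation to $x(t)=1+t/2$ is $x_0(t)=(1+t)/2$. Since $|x_0|<1$ a.e., the equation $x_0=P_C(x-l)$ forces $l=1/2$, which is not normal to $D$.

To see the instability directly, let $Q$ be the convex hull of the functions $u-\frac14\mathbf 1_{[1-1/n,1]}$, $n\ge2$. It is an inner subset of $\operatorname{int}U$, and $u\in\operatorname{cl}Q$. However, for $q\in Q$, every element of $K(q)$ is at most $x_0-1/4$ on $[0,1/2]$.

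## 4. The strong CHIP for balls and L-embedded spaces

In this section $E$ is an arbitrary Banach space, with dual unit ball $B$. For $y\in E$ and $u_1,\dots,u_k\in E^*$ of norm less than one, put
$$m_y(u_1,\dots,u_k):=\inf\Big\{\sum_{i=1}^k\big(\|l_i\|+\langle l_i,u_i\rangle\big):\ l_i\in E,\ \sum_{i=1}^kl_i=y\Big\}.\tag{4.1}$$
As a function of $y$, this is sublinear and lies between $0$ and $2\|y\|$. A functional $f$ is dominated by it exactly when $\|f-u_i\|\le1$ for all $i$. By the Hahn–Banach theorem,
$$m_y(u_1,\dots,u_k)=\max\Big\{\langle y,f\rangle:f\in\bigcap_{i=1}^k(u_i+B)\Big\}.\tag{4.2}$$

**Theorem 4.1.** *For a real Banach space $E$, the following are equivalent:*

1. *$E$ is L-embedded;*
2. *any three translates of $B$ with a common norm-interior point have the strong CHIP relative to $E$;*
3. *for $k=3$, the infimum (4.1) is attained for all $y\in E$ and all $u_i$ with $\|u_i\|<1$.*

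*The same equivalences hold with "semi-L-embedded" in (1) and with two in place of three in (2) and (3).*

**Proof.** (2) ⇔ (3). After a translation, the common interior point is $0$, so the balls are $u_i+B$ with $\|u_i\|<1$. Every $y\in E$ is normal to their intersection at some point $f$. For any such $f$, by (4.2), a decomposition $y=\sum l_i$ is optimal in (4.1) if and only if
$$\sum_i\big(\sigma_{u_i+B}(l_i)-\langle l_i,f\rangle\big)=0.$$
The terms are non-negative, so this means that $l_i\in N_{u_i+B}(f)$ for each $i$.

(1) ⇒ (3). A minimizing sequence is bounded. Let $(z_1,\dots,z_k)$ be a weak\* cluster point, so that $\sum z_i=y$. Then $\sum\pi z_i=y$. For $k=3$ this follows from linearity, and for $k=2$ from $\pi(y-z_1)=y-\pi z_1$. By weak\* lower semicontinuity and (2.1),
$$m_y(u_1,\dots,u_k)\ge\sum_i\big(\|z_i\|+\langle z_i,u_i\rangle\big)\ge\sum_i\big(\|\pi z_i\|+\langle\pi z_i,u_i\rangle\big).$$
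Hence the infimum is attained at $(\pi z_1,\dots,\pi z_k)$.

(3) ⇒ (1). We proceed in three steps.

*Step 1. An inequality in the bidual.* Assume that (4.1) is always attained for a given $k$. Let $z_1,\dots,z_k\in E^{**}$ have sum $y\in E$, let $f_1,\dots,f_k\in B$, and let $w\in\bigcap_i(f_i+B)$. We claim that
$$\langle y,w\rangle\le\sum_{i=1}^k\big(\|z_i\|+\check z_i(f_i)\big).\tag{4.3}$$

Let $O$ be the product of $k$ copies of the open unit ball of $E^*$, regarded as a subset of $(E^k)^*$. The function $-m_y$ is convex and bounded on $O$, and so is continuous. If $(l_i)$ attains (4.1) at a point of $O$, then $(-l_i)\in E^k$ is a subgradient of $-m_y$ there. Thus Lemma 2.2 applies.

Fix $0<t<1$ and $c_i>\check z_i(f_i)$, and put
$$Q:=\prod_{i=1}^k\{tv:v\in B,\ \langle z_i,v\rangle<c_i\}.$$
This is an inner subset of $O$, and its weak\* closure contains $(tf_1,\dots,tf_k)$ by (2.3). If $(q_i)\in Q$ and $f\in\bigcap_i(q_i+B)$, then
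$$\langle y,f\rangle=\sum_i\langle z_i,f-q_i\rangle+\sum_i\langle z_i,q_i\rangle\le\sum_i(\|z_i\|+tc_i).$$
Since $tw\in\bigcap_i(tf_i+B)$, formula (4.2) and Lemma 2.2 give
$$t\langle y,w\rangle\le m_y(tf_1,\dots,tf_k)\le\sup_Qm_y\le\sum_i(\|z_i\|+tc_i).$$
Letting $t\uparrow1$ and $c_i\downarrow\check z_i(f_i)$ proves (4.3).

*Step 2. Attainment for $k=2$ implies that $E$ is semi-L-embedded.* Fix $z\in E^{**}$ and $f,f'\in B$, and put $h=(f+f')/2$ and $w=(f-f')/2$. Then $w\in(-h+B)\cap(h+B)$. For $e,e'\in E$, apply (4.3) with
$$z_1=e-z,\qquad z_2=z-e',\qquad f_1=-h,\qquad f_2=h.$$
The definition of the hull gives
$$\check z_1(-h)=\check z(h)-\langle e,h\rangle,\qquad\check z_2(h)=\check z(h)-\langle e',h\rangle.$$
As $h+w=f$ and $h-w=f'$, inequality (4.3) becomes
$$\big(\langle e,f\rangle-\|e-z\|\big)+\big(\langle e',f'\rangle-\|e'-z\|\big)\le2\check z(h).$$
Taking suprema over $e$ and $e'$, we obtain
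$$\check z(f)+\check z(f')\le2\check z\Big(\frac{f+f'}2\Big).$$
Since $\check z$ is convex, it is affine on $B$.

In particular, $\check z(f)=2\check z(0)-\check z(-f)$. The left side is weak\* lower semicontinuous in $f$, and the right side is weak\* upper semicontinuous. So $\check z$ is weak\* continuous. By the Banach–Dieudonné theorem, there are $a\in E$ and $c\in\mathbb R$ with
$$\check z(f)=\langle a,f\rangle-c\qquad(f\in B).$$
Now (2.2) gives $\|z-e\|=\|a-e\|+c$ for all $e\in E$. The choice $e=a$ shows that $c=\|z-a\|$. This is (2.1), with $\pi z=a$.

*Step 3. Attainment for $k=3$ implies that $\pi$ is linear.* Taking $u_3=u_2$ and replacing $l_2,l_3$ by their sum, we see that (4.1) is attained for $k=2$. Hence $\pi$ exists by Step 2. If $\pi s=0$, then $\check s(0)=-d(s,E)=-\|s\|$.

Let $\pi s_1=\pi s_2=0$, and put
$$y:=\pi(s_1+s_2),\qquad s_3:=y-s_1-s_2.$$
Then $\pi s_3=0$ and $s_1+s_2+s_3=y$. Apply (4.3) with $z_i=s_i$ and $f_i=0$. It gives $\langle y,w\rangle\le0$ for every $w\in B$, so $y=0$. Thus $\pi^{-1}(0)$ is closed under addition. Together with $\pi(tz+e)=t\pi z+e$, this shows that $\pi$ is linear. □

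In terms of best approximation, the theorem reads as follows.

**Corollary 4.1.** *In the setting of Section 3, let $C=B$. The conditions of Theorem 3.1 hold for $D=B$ if and only if $E$ is semi-L-embedded. They hold for all sets $D=B\cap(v+B)$, with $v\in F$ and $\|v\|_F<2$, if and only if $E$ is L-embedded.*

**Proof.** For $D=B$, Theorem 3.1(4) is the strong CHIP for two balls with a common interior point. This proves the first assertion.

If Theorem 3.1(4) holds for all the stated sets $D$, apply it first to $D$ and then to $B$. This gives the strong CHIP for three balls. Conversely, if $D-u$ meets $\operatorname{int}B$, then the three balls involved have a common interior point, since $D$ is the closure in $F$ of its interior. Their strong CHIP implies that of $\{B,D-u\}$. □

Semi-L-embedded spaces which are not L-embedded were found by Payá and Rodríguez-Palacios [18]. For completeness we verify an example, which shows that the third ball is needed.

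**Example 4.1.** Let $\Delta\subset\mathbb R^2$ be a triangle with $0$ in its interior, and let $\sigma$ be the support function of $\Delta^{\mathbb N}\subset\ell^\infty(\mathbb R^2)$. Give $E=\mathbb R\times\ell^1(\mathbb R^2)$ the norm
$$\|(\alpha,l)\|=\max\{\alpha+\sigma(l),-\alpha+\sigma(-l)\}.$$
The dual ball is the convex hull of $\pm(\{1\}\times\Delta^{\mathbb N})$, so the same formula gives the bidual norm. If $a\in\ell^1(\mathbb R^2)$ and $s$ vanishes on $c_0(\mathbb R^2)$, then $\sigma(a+s)=\sigma(a)+\sigma(s)$, because $s$ ignores any finite set of coordinates. With $\beta(s):=\frac12(\sigma(s)-\sigma(-s))$, we get
$$\|(\alpha,a+s)\|=\|(\alpha+\beta(s),a)\|+\tfrac12(\sigma(s)+\sigma(-s)).$$
Hence (2.1) holds with $\pi(\alpha,a+s)=(\alpha+\beta(s),a)$. For $s(f)=\lim\langle\xi,f_n\rangle$, the limit being taken along a free ultrafilter, we have $2\beta(s)=\sigma_\Delta(\xi)-\sigma_\Delta(-\xi)$. This is not linear in $\xi$, since $\Delta$ has no centre of symmetry.

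We now give two applications to the structure of L-embedded spaces.

**Corollary 4.2.** *A Banach space is L-embedded if and only if each of its separable subspaces is contained in a closed separable L-embedded subspace.*

**Proof.** Suppose that $E$ has the latter property. Given $y$ and $u_1,u_2,u_3$, choose an L-embedded subspace containing a minimizing sequence for (4.1). The infimum over that subspace equals $m_y(u_1,u_2,u_3)$, and it is attained by Theorem 4.1. By the same theorem, $E$ is L-embedded.

Conversely, let $E$ be L-embedded. By [9,22], every separable subspace lies in a closed separable subspace $Y$ for which there is a linear norm-preserving extension operator $Y^*\to E^*$. Its adjoint gives a contractive projection $R$ of $E^{**}$ onto $Y^{\perp\perp}\cong Y^{**}$.

For $z_0\in Y^{\perp\perp}$, put $z_{n+1}:=R\pi z_n$ and $s_n:=z_n-\pi z_n$. Then
$$\|z_n-z_{n+1}\|=\|Rs_n\|\le\|s_n\|=\|z_n\|-\|\pi z_n\|\le\|z_n\|-\|z_{n+1}\|.$$
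So $z_n$ converges in norm to some $z_\infty$, and $s_n\to0$. Hence $z_\infty\in E\cap Y^{\perp\perp}=Y$, and
$$\|z_0-z_\infty\|+\|z_\infty\|\le\|z_0\|.$$
The map $z_0\mapsto z_\infty$ is linear and fixes $Y$. Therefore $Y$ is L-embedded. □

**Theorem 4.2.** *If $E$ is an L-embedded Banach space and $\mu$ is any measure, then the Bochner space $L^1(\mu;E)$ is L-embedded.*

**Proof.** The functions in a separable subspace of $L^1(\mu;E)$ vanish a.e. outside a common σ-finite set, and take their values a.e. in a common separable subspace of $E$. By Corollary 4.2, applied to $E$ and to $L^1(\mu;E)$, we may therefore assume that $E$ is separable and that $\mu$ is σ-finite and complete.

Let $y\in L^1(\mu;E)$, and let $u_1,u_2,u_3$ be functionals of norm at most $\theta<1$. They are represented by weak\* measurable functions $\omega\mapsto u_i(\omega)\in E^*$ with $\|u_i(\omega)\|\le\theta$. For $l_1,l_2\in E$, put
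$$H(\omega,l_1,l_2):=\sum_{i=1}^3\big(\|l_i\|+\langle l_i,u_i(\omega)\rangle\big),\qquad l_3:=y(\omega)-l_1-l_2.$$
This function is measurable in $\omega$ and continuous in $(l_1,l_2)$. As $E$ is separable, it is jointly measurable, and its infimum $m(\omega)$ over $E^2$ is measurable. By Theorem 4.1, every section of the measurable set
$$\{(\omega,l_1,l_2):H(\omega,l_1,l_2)=m(\omega)\}$$
is non-empty. The von Neumann–Aumann selection theorem [4, Theorem III.22] gives measurable minimizers $l_i(\omega)$. They are Bochner integrable, because
$$(1-\theta)\sum_{i=1}^3\|l_i(\omega)\|\le m(\omega)\le2\|y(\omega)\|.$$
Since they minimize the integrand at each point, they attain the infimum (4.1) in $L^1(\mu;E)$. Theorem 4.1 completes the proof. □

**Remark 4.1.** Theorem 4.2 also holds for complex scalars. Indeed, a complex space is L-embedded exactly when its underlying real space is, because the nearest point map $\pi$ commutes with multiplication by $i$.

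## 5. Exact dual conditions for best approximation

We return to the setting of Section 3, with $C=B$ and $D_F\ne\emptyset$, and assume that $E$ is L-embedded. This covers pointwise bounds in $L^2$ of a finite measure. It also covers the operator interval $[-1,1]$ in the self-adjoint part of $L^2$ of a von Neumann algebra with a faithful normal finite trace.

**Theorem 5.1.** *Under these assumptions, the following are equivalent:*

1. *for every $x\in X$ and every $u\in F$ such that $D-u$ meets $\operatorname{int}B$, the point $x_0=P_{B\cap(D-u)}(x)$ satisfies*
$$x_0=P_B(x-l)\quad\text{for some }l\in E\cap N_{D_F}(x_0+u);$$
2. *$\sigma_{D_F}(z)=\sigma_{D_F}(\pi z)+\sigma_{D_F}(z-\pi z)$ for all $z\in E^{**}$;*
3. *if $d\in D_F$ and $z\in N_{D_F}(d)$, then $z-\pi z\in N_{D_F}(d)$.*

**Proof.** Throughout, we write $a=\pi z$ and $s=z-a$.

(1) ⇒ (3). We first show that, for all $z\in E^{**}$,
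$$\langle a,d\rangle+\langle s,h\rangle\le\sigma_{D_F}(z)\qquad(d,h\in D_F,\ d-h\in B).\tag{5.1}$$
Fix $0<t<1$ and $\eta>0$, and put
$$Q:=\{h-tv:v\in B,\ \langle z,v\rangle<-\|s\|+\eta\}.$$
Since $\check z(0)=-\|s\|$, (2.3) shows that $h\in\operatorname{cl}Q$. Also $Q+(1-t)B\subset U$, so $Q$ is an inner subset of $\operatorname{int}U$.

If $h-tv\in Q$ and $f\in K(h-tv)$, then $f+h-tv\in D_F$ and $\langle s,f\rangle\ge-\|s\|$. Hence
$$\sigma_{D_F}(z)\ge\langle z,h\rangle+\langle a,f\rangle-(1-t)\|s\|-\eta.$$
The functional $a$ is continuous on $B$ for the norm of $X$, and $\{B,D\}$ is convexly stable by Theorem 3.1. So the last inequality holds also for $f=d-h\in K(h)$. Letting $t\uparrow1$ and $\eta\downarrow0$ gives (5.1).

If $z\in N_{D_F}(d)$, then (5.1) gives $\langle s,h-d\rangle\le0$ for all $h\in D_F\cap(d+B)$. By convexity, this holds for all $h\in D_F$.

(3) ⇒ (1). Choose $z\in\partial\varphi_x(u)$. By Lemma 3.2, $x-x_0-z\in N_B(x_0)$, that is,
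$$\|x-x_0-a\|_E+\|s\|=\langle x-x_0-a,x_0\rangle-\langle s,x_0\rangle.$$
As $x_0\in B$, this forces $\langle s,x_0\rangle=-\|s\|$. By Lemma 3.2 and (3), we also have $s\in N_{D_F}(x_0+u)$. Take $f\in K(u)$ with $\|f\|_F<1$. Then
$$-\|s\|\,\|f\|_F\le\langle s,f\rangle\le\langle s,x_0\rangle=-\|s\|.$$
Thus $s=0$, and $l=z$ is as required.

(3) ⇒ (2). Condition (3) is unchanged when $D$ is replaced by $\rho D$ with $\rho>0$. By the two implications just proved, (5.1) holds for every $\rho D$. It therefore holds for all $d,h\in D_F$. Taking suprema gives one inequality in (2), and the other is subadditivity.

(2) ⇒ (3). If $z\in N_{D_F}(d)$, then $\sigma_{D_F}(a)+\sigma_{D_F}(s)=\langle a,d\rangle+\langle s,d\rangle$. This forces $\sigma_{D_F}(s)=\langle s,d\rangle$. □

For an arbitrary family of linear constraints, the condition takes a familiar form.

**Corollary 5.1.** *Let $E$ be L-embedded, let $V$ be a subspace of $X$, and let $Y$ be its closure in $E$. The following are equivalent:*

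1. *for all $x\in X$ and $h\in\operatorname{int}B$, the best approximation to $x$ from $B\cap(h+V^\perp)$ equals $P_B(x-l)$ for some $l\in Y$;*
2. *$Y$ is L-embedded.*

**Proof.** For $D=V^\perp$, the set $D_F$ is the annihilator of $Y$ in $E^*$, and each of its normal cones is $Y^{\perp\perp}$. So Theorem 5.1(3) says that $\pi(Y^{\perp\perp})=Y$. By a theorem of Li ([15]; see [8, Theorem IV.1.2]), this identity holds if and only if $Y$ is L-embedded. □

For pointwise bounds, the criterion can be stated without the bidual, also for nonlinear constraints.

**Theorem 5.2.** *Let $\mu$ be finite, $X=L^2(\mu)$ and $C=B=\{f:|f|\le1\}$. Let $D\subset X$ be closed and convex, with $D_F=D\cap L^\infty\neq\emptyset$. The following are equivalent:*

1. *for every $x\in L^2$ and every strictly feasible $u\in L^\infty$, the point $x_0=P_{K(u)}(x)$ satisfies*
$$x_0=\max\{-1,\min\{1,x-l\}\}\quad\text{for some }l\in L^1\cap N_{D_F}(x_0+u);$$
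2. *for all $h\in D_F$ and $\varepsilon\ge0$, the ε-normal set*
$$\Big\{l\in L^1:\int l\,(d-h)\,d\mu\le\varepsilon\ \text{ for all }d\in D_F\Big\}$$
*contains the limit of each of its $L^1$-bounded, a.e. convergent sequences.*

**Proof.** Here $E=L^1$, and $\pi z$ is the countably additive part of $z\in(L^\infty)^*$.

(1) ⇒ (2). Let $(l_n)$ be such a sequence, with limit $l$, and let $z$ be a weak\* cluster point. By Fatou's lemma, $l\in L^1$. By Egorov's theorem, $z-l$ vanishes on $L^\infty(A)$ for sets $A$ whose complements have arbitrarily small measure. So $z-l$ is purely finitely additive, and $\pi z=l$. Since $0\in D_F-h$, Theorem 5.1(2) gives
$$\sigma_{D_F-h}(l)\le\sigma_{D_F-h}(l)+\sigma_{D_F-h}(z-l)=\sigma_{D_F-h}(z)\le\varepsilon.$$

(2) ⇒ (1). Let $(l_n)$ be an asymptotic perturbation. It is bounded in $L^1$ by Lemma 3.1. By Komlós' theorem [13], the Cesàro means of a subsequence converge a.e. to some $l\in L^1$. Since $\gamma$ is convex by (3.1), we may assume that $l_n\to l$ a.e.

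Put $h:=x_0+u$ and $\psi(r):=\max_{|t|\le1}(rt-t^2/2)$. For $e\in L^1$, we have
$$J(e):=\sup_{v\in F}\big(\langle e,v-u\rangle-\varphi_x(v)\big)=\int\big(\psi(x-e)+ex_0\big)\,d\mu+\sigma_{D_F-h}(e).$$
The integrand is bounded below by the integrable function $xx_0-x_0^2/2$. Fatou's lemma, condition (2) and (3.1) now give
$$J(l)\le\liminf_nJ(l_n)\le\lim_n\gamma(l_n)-\varphi_x(u)=-\varphi_x(u).$$
Thus $l\in\partial\varphi_x(u)$, and Lemma 3.2 gives (1). □

For $D=V^\perp$, condition (2) says that the unit ball of the $L^1$-closure of $V$ is closed in measure. These are Godefroy's nicely placed subspaces [7]. Example 3.1 corresponds to the functions of mean zero, which do not form such a subspace. We close with a case in which the condition holds.

**Example 5.1.** Let $\mu$ be a product of $n$ probability measures, and let $\mathcal I$ be a non-empty family of subsets of $\{1,\dots,n\}$, possibly overlapping. Let $Y$ consist of the sums $\sum_{I\in\mathcal I}l_I$, where $l_I\in L^1$ depends only on the coordinates in $I$. For $l\in L^1$ and $J\subset\{1,\dots,n\}$, put
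$$\Delta_Jl(\omega,\omega'):=\sum_{L\subset J}(-1)^{|J\setminus L|}\,l(\omega_L,\omega'_{L^c}).$$
If $l\in Y$, then $\Delta_Jl=0$ a.e. whenever $J$ lies in no member of $\mathcal I$. The converse follows by integrating the identity $l(\omega)=\sum_J\Delta_Jl(\omega,\omega')$ in $\omega'$. These relations pass to a.e. limits, so $Y$ is closed in measure in $L^1$.

Hence, for every $x\in L^2$ and every $h$ with $\|h\|_\infty<1$, the best approximation to $x$ among the functions $|f|\le1$ with the same $I$-marginals as $h$, $I\in\mathcal I$, has the form
$$\max\Big\{-1,\min\Big\{1,\ x-\sum_{I\in\mathcal I}l_I\Big\}\Big\},\qquad l_I\in L^1.$$
For two marginals and a linear cost, integrable potentials were obtained by Korman, McCann and Seis [14].
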